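# A SHORT PROOF THAT THE STEIN RESIDUAL CONTROLS EXCHANGE REJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In transport-accelerated parallel tempering, two replicas are carried along a flow before they are exchanged. The main theorem of Anonymous (2026) bounds the rejection probability of this exchange by the time integral of the $L^2$ norm of a Stein residual. We give a shorter proof. The Metropolis ratio is a product of two weights, and each weight solves a scalar differential equation driven by the residual. This bounds the rejection probability at every pair of states, and one expectation then gives the theorem. The argument uses no distance between measures and needs fewer hypotheses. It also gives the bound with the smaller $L^1$ norm, and for dependent replicas. We then derive the round-trip formula for even–odd exchanges by counting crossings and turns, which completes an elementary proof of the same paper's structured performance guarantee.

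## 1 INTRODUCTION

Parallel tempering (PT) moves states between an easy distribution and a hard one through exchanges along a ladder. A transport map can make these exchanges more likely to succeed. The CAT-PT method of Anonymous (2026) builds the map by integrating a velocity field. The field is fitted to make a Stein residual small, where the residual is the error in the continuity equation divided by the density.

The analysis of CAT-PT rests on its Theorem 1: across a gap of any width, the mean rejection probability is at most the integrated $L^2$ norm of the residual. Its Theorem 2 combines this with a known formula for the round-trip rate. The conclusion is a rate that depends on the size of the residual instead of the dimension.

The original proof of the rejection bound passes through several intermediate objects. It conjugates the exchange to a plain swap, writes rejection as a total variation distance between pair laws, and reduces to single-replica laws. It then passes to Hellinger distance and differentiates square-root densities in $L^2$. None of these objects occurs in the statement, so we ask: *can the bound be read directly from the Metropolis ratio?*

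It can. The ratio is the product of one weight for each replica. Both weights start at one, and a rejection requires at least one of them to fall. The weight of the replica moving forward falls only where the residual is negative, and that of the replica moving backward falls only where it is positive. The two expected losses add up to the integrated mean absolute residual.

Our contributions are:

- We prove the rejection bound at full strength from a scalar inequality, the chain rule and a change of variables (Appendix B).
- The same proof replaces $L^2$ by $L^1$, allows any dependence between the replicas, and drops a regularity hypothesis that the original argument uses.
- We prove the round-trip formula without hitting-time recursions or renewal theory, and deduce the structured performance theorem (Appendices C and D).

## 2 RELATED WORK

**Parallel tempering.** Woodard et al. (2009, equation (6)) bound the acceptance of a plain swap from below by the squared overlap of the two distributions. Our scalar inequality (10) is a pointwise counterpart of their bound. The round-trip formula is due to Syed et al. (2022), who compute the mean round-trip time and apply the renewal theorem. Anonymous (2026) rederives it from hitting-time recursions. Our proof borrows from Katzgraber et al. (2006) the idea of labeling a replica by the end of the ladder it last visited, so that labeled replicas carry the same current across every edge. We add a count of their changes of direction.

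**Transport-accelerated sampling.** Acceptance ratios built from a forward and a backward weight appear in Ballard & Jarzynski (2009) and Zhang et al. (2026). The latter express rejection as a total variation distance and bound it by Pinsker's inequality. The two properties of the weights in our equation (9) are also known. They underlie targeted and escorted free-energy estimation (Jarzynski, 2002; Vaikuntanathan & Jarzynski, 2008), and the differential equation is equivalent to Lemma 1 of Anonymous (2026). We verify both directly.

**Residual bounds.** Albergo & Vanden-Eijnden (2024) control a Kullback–Leibler error by a squared continuity-equation residual. Huang et al. (2024) obtain $L^1$ estimates for transport equations by integrating along characteristics. Such an estimate, together with a reduction to plain swaps and the overlap bound, offers another route to the $L^1$ rejection bound for independent replicas. We also integrate along characteristics, but do so inside the acceptance probability, which makes the reduction and both intermediate bounds unnecessary. The only earlier proof of the theorem that we know is the original one.

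## 3 PROBLEM FORMULATION

Let $\pi_u$, $u\in[0,1]$, be probability distributions on $\mathbb R^d$ with positive densities $p_u$. For a real number $z$, write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$.

### 3.1 TRANSPORTED EXCHANGE

Let $\Phi_{a,u}$ be the flow of a velocity field $\mathbf v$ from time $a$ to time $u$, where $u$ may be smaller than $a$. The *Stein residual* is

$$\rho_u=\partial_u\log p_u+\mathbf v_u^\top\nabla\log p_u+\nabla\cdot\mathbf v_u. \tag{1}$$

This is $s_u+\mathcal S_u\mathbf v_u$ in the notation of Anonymous (2026).

Fix $s<t$ and put $T=\Phi_{s,t}$. The exchange $(\mathbf x,\mathbf y)\mapsto(T^{-1}\mathbf y,T\mathbf x)$ is accepted with probability $\alpha=1\wedge R$, where

$$R(\mathbf x,\mathbf y)=\frac{p_t(T\mathbf x)\,|\det\nabla T(\mathbf x)|}{p_s(\mathbf x)}\cdot\frac{p_s(T^{-1}\mathbf y)\,|\det\nabla T^{-1}(\mathbf y)|}{p_t(\mathbf y)}. \tag{2}$$

Unnormalized densities give the same ratio. The stationary rejection probability is $r^{\rm tr}_{s,t}=\mathbb E_{\pi_s\otimes\pi_t}[1-\alpha]$.

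### 3.2 FITTED CANDIDATES AND SELECTION

Take a ladder $0=t_0<\dots<t_K=1$. Edge $k$ joins $t_k$ to $t_{k+1}$ and has width $h_k$. CAT-PT uses nested linear classes of velocities $\{\mathbf 0\}=\mathcal V_0\subseteq\dots\subseteq\mathcal V_M$. Candidate $m$ on edge $k$ is the flow of a fitted field in $\mathcal V_m$ whose coefficient vector $\overline{\boldsymbol\theta}_{k,m}$ is constant across the edge. Its stationary acceptance is $A_{k,m}$. We condition on the calibration data throughout, so the fitting procedure plays no role.

Let $\mathcal R_m(u,\boldsymbol\theta)$ be $\|\rho_u\|^2_{L^2(\pi_u)}$ for the field in $\mathcal V_m$ with coefficients $\boldsymbol\theta$, and let $\mathcal E_m(u)=\inf_{\boldsymbol\theta}\mathcal R_m(u,\boldsymbol\theta)$. Set

$$\varepsilon^{\rm fit}_{k,m}=\int_{t_k}^{t_{k+1}}\sqrt{\mathcal R_m(u,\overline{\boldsymbol\theta}_{k,m})-\mathcal E_m(u)}\,du,\qquad \Delta_{k,m}=\int_{t_k}^{t_{k+1}}\sqrt{\mathcal E_m(u)}\,du+\varepsilon^{\rm fit}_{k,m}. \tag{3}$$

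Given held-out estimates $\widehat A_{k,m}$, a target $a_\star\in(0,1)$ and a margin $\omega\ge0$, CAT-PT takes on each edge the smallest $m$ with

$$\widehat A_{k,m}-\omega\ge a_\star. \tag{4}$$

If there is none, it takes the candidate with the largest estimate. We write $\mathsf V(\omega)$ for the event that $|\widehat A_{k,m}-A_{k,m}|\le\omega$ for all $k$ and $m$.

## 4 THEORETICAL ANALYSIS

We state the rejection bound, then the round-trip formula, and then their consequence for CAT-PT.

**Assumption 1 (Regular path and flow).** *The density $p_u(\mathbf x)$ is positive and $C^1$ in $(u,\mathbf x)$. Each velocity is admissible, meaning that it generates a flow of $C^1$ diffeomorphisms satisfying Liouville's formula.*

Appendix A makes admissibility precise. These conditions are implied by those of Anonymous (2026).

### 4.1 THE RESIDUAL CONTROLS REJECTION

**Theorem 1 (Finite-gap rejection bound).** *Let $\mathbf X\sim\pi_s$ and $\mathbf Y\sim\pi_t$ have any joint law. Then*

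$$\mathbb E[1-\alpha(\mathbf X,\mathbf Y)]\le\int_s^t\|\rho_u\|_{L^1(\pi_u)}\,du. \tag{5}$$

*In particular,*

$$r^{\rm tr}_{s,t}\le\min\Big\{1,\int_s^t\|\rho_u\|_{L^2(\pi_u)}\,du\Big\},$$

*and $1-A_{k,m}\le\Delta_{k,m}$ for every edge $k$ and candidate $m$.*

The last two inequalities are Theorem 1 of Anonymous (2026). Appendix B.2 compares the two proofs and shows that the constant in (5) is optimal.

### 4.2 FROM ACCEPTANCE TO ROUND TRIPS

Under deterministic even–odd (DEO) scheduling, sweeps attempt the even and the odd edges in turn. Let $A_k$ be the stationary acceptance on edge $k$. The efficient-local-exploration (ELE) model assumes that, given a replica's past positions and directions, its next attempt on edge $k$ succeeds with probability $A_k$. Let $N_B$ count the trips $0\to K\to0$ completed by all replicas in $B$ sweeps.

**Proposition 1 (Round-trip formula; Syed et al., 2022).** *Under DEO and ELE, with all $A_k>0$,*

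$$\tau:=\lim_{B\to\infty}\frac{\mathbb EN_B}{B}=\Big(2+2\sum_{k=0}^{K-1}\frac{1-A_k}{A_k}\Big)^{-1}. \tag{6}$$

The proof follows a replica from the bottom of the ladder to the top. On the way it crosses each edge upward once more than downward, and it turns down as often as it turns up. These two counts determine $\tau$.

### 4.3 STRUCTURED PERFORMANCE

**Theorem 2 (Round-trip rate of CAT-PT).** *Let $\omega<(1-a_\star)/2$, let $C_0,C_1\ge0$ be independent of $d$, and fix $C>0$ with*

$$C\ge\frac{\sqrt{C_0}+C_1}{1-a_\star-2\omega}.$$

*For $r_d\ge0$, use the uniform ladder with $K_d=\lceil C(1+\sqrt{r_d})\rceil$ edges. Suppose that some class $m_d$ satisfies $\mathcal E_{m_d}(u)\le C_0r_d$ for all $u$ and $\varepsilon^{\rm fit}_{k,m_d}\le C_1h_k(1+\sqrt{r_d})$ for all $k$. Then, on $\mathsf V(\omega)$, every selected index is at most $m_d$, and under DEO and ELE,*

$$\tau\ge\Big(2+2K_d\frac{1-a_\star}{a_\star}\Big)^{-1}=\Omega\big((1+\sqrt{r_d})^{-1}\big). \tag{7}$$

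This is Theorem 2 of Anonymous (2026). Its deduction from the two preceding results was already short, and we follow the original there. The simplification lies in the proofs of those two results.

## 5 CONCLUSION

The residual bound on rejection is the average of an inequality that holds at every pair of states, and the round-trip formula is the average of two counts that hold along every trajectory. Taking expectations last reduces both guarantees for CAT-PT to calculus and counting.

## AI USE STATEMENT

An AI system produced the proofs and the text of this paper. The proofs have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

Appendices A–D contain the precise assumptions and complete proofs. No proof relies on a result from the works cited below.

## A TECHNICAL SETUP AND ASSUMPTIONS

A velocity $\mathbf v_u(\mathbf x)$ is *admissible* if it is jointly measurable, is $C^1$ in $\mathbf x$, and generates a flow of $C^1$ diffeomorphisms $\Phi_{a,u}$ with two properties.

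1. Each trajectory $u\mapsto\Phi_{a,u}\mathbf x$ is absolutely continuous, equals $\mathbf x$ at $u=a$, and has derivative $\mathbf v_u(\Phi_{a,u}\mathbf x)$ for almost every $u$.
2. Liouville's formula holds:

$$J_{a,u}(\mathbf x):=|\det\nabla\Phi_{a,u}(\mathbf x)|=\exp\int_a^u(\nabla\cdot\mathbf v_b)(\Phi_{a,b}\mathbf x)\,db. \tag{8}$$

It suffices to require (8) for $a\le u$, since the other case follows from $\Phi_{a,u}=\Phi_{u,a}^{-1}$. The flow is continuous in $u$ and in $\mathbf x$ separately, so all integrands below are jointly measurable.

Our Assumption 1 is contained in conditions 1–3 of Assumption 2 of Anonymous (2026), where (8) is likewise a hypothesis. We do not use that assumption's integrable envelopes, its differentiation under the integral sign, its zero-flux condition, or its absolute continuity of square-root densities in $L^2$.

## B PROOF OF THEOREM 1: EXCHANGE REJECTION

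### B.1 BOUNDING THE METROPOLIS RATIO ALONG THE FLOW

*Proof of Theorem 1.* Define the positive weight

$$w_{a,u}(\mathbf x)=\frac{p_u(\Phi_{a,u}\mathbf x)\,J_{a,u}(\mathbf x)}{p_a(\mathbf x)}.$$

Then $w_{a,a}=1$, and (2) reads $R(\mathbf x,\mathbf y)=w_{s,t}(\mathbf x)\,w_{t,s}(\mathbf y)$. The weight is absolutely continuous in $u$. For almost every $u$ in the first identity, and every measurable $f\ge0$ in the second,

$$\partial_uw_{a,u}(\mathbf x)=w_{a,u}(\mathbf x)\,\rho_u(\Phi_{a,u}\mathbf x),\qquad \mathbb E_{\pi_a}\big[w_{a,u}\cdot(f\circ\Phi_{a,u})\big]=\mathbb E_{\pi_u}f. \tag{9}$$

For the first, differentiate $\log w_{a,u}$: the chain rule gives the first two terms of (1), and (8) gives the third. The second is the substitution $\mathbf z=\Phi_{a,u}\mathbf x$.

For $\xi,\eta\ge0$ we have

$$1-(1\wedge\xi\eta)\le(1-\xi)^++(1-\eta)^+. \tag{10}$$

Indeed, capping $\xi$ and $\eta$ at one preserves the right side and cannot decrease the left, and after capping the claim is $(1-\xi)(1-\eta)\ge0$.

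Apply (10) to the two weights, and integrate the differential equation in (9) over $[s,t]$:

$$\begin{aligned}1-\alpha(\mathbf x,\mathbf y)&\le\big(w_{s,s}(\mathbf x)-w_{s,t}(\mathbf x)\big)^++\big(w_{t,t}(\mathbf y)-w_{t,s}(\mathbf y)\big)^+\\&\le\int_s^t\Big[w_{s,u}(\mathbf x)\,\rho_u^-(\Phi_{s,u}\mathbf x)+w_{t,u}(\mathbf y)\,\rho_u^+(\Phi_{t,u}\mathbf y)\Big]\,du.\end{aligned} \tag{11}$$

At $(\mathbf X,\mathbf Y)$, the bracket has expectation $\mathbb E_{\pi_u}\rho_u^-+\mathbb E_{\pi_u}\rho_u^+=\mathbb E_{\pi_u}|\rho_u|$, by the second identity in (9). Tonelli's theorem gives (5).

The bound on $r^{\rm tr}_{s,t}$ follows from $1-\alpha\le1$ and $\|\rho_u\|_{L^1(\pi_u)}\le\|\rho_u\|_{L^2(\pi_u)}$. For a fitted candidate, integrate $\sqrt{\mathcal R_m}\le\sqrt{\mathcal E_m}+\sqrt{\mathcal R_m-\mathcal E_m}$ over edge $k$ to obtain $1-A_{k,m}\le\Delta_{k,m}$. □

### B.2 COMPARISON AND SHARPNESS

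The table lists the steps of the original argument (Anonymous, 2026, Appendix B.2) and what takes their place.

| Original step | Here |
|---|---|
| Compute the score of the co-moving density | The same calculation, in (9) |
| Conjugate the exchange to a plain swap | Not needed |
| Identify rejection with a total variation distance | Not needed |
| Reduce from pair laws to single-replica laws | The scalar inequality (10) |
| Bound total variation by Hellinger distance | Not needed |
| Integrate an $L^2$-valued derivative, under a separate hypothesis | Integrate a scalar derivative |

The constant in (5) cannot be lowered, even for independent replicas. Let $p$ be a Gaussian density. Let $f\not\equiv0$ be smooth, with $|f|\le1/2$ and $\mathbb E_pf=0$, and let it vanish outside a ball $S$ of $p$-mass $\epsilon$. Take $p_u=(1+uf)p$ and $\mathbf v=\mathbf 0$. On $[0,1]$, the right side of (5) equals $\mathbb E_p|f|$. For independent $\mathbf Z,\mathbf Z'\sim p$, keeping only pairs with exactly one point in $S$ gives

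$$r^{\rm tr}_{0,1}=\mathbb E\big(f(\mathbf Z')-f(\mathbf Z)\big)^+\ge(1-\epsilon)\,\mathbb E_p|f|,$$

and $\epsilon$ can be arbitrarily small.

## C PROOF OF PROPOSITION 1: ROUND TRIPS

Give a replica at level $i$ the state $(i,+)$ if $i$ has the parity of the next sweep, and $(i,-)$ otherwise. The sign is the direction of its next attempt. An acceptance moves it one level and keeps the sign, while a rejection keeps the level and flips the sign. At the ends of the ladder there are two idle steps, $(K,+)\to(K,-)$ and $(0,-)\to(0,+)$. Call the latter a *bounce*. Below, $O(1)$ denotes a quantity bounded by a constant that does not depend on $B$.

*Proof of Proposition 1.* Exactly one bounce occurs in every second sweep, so there are $B/2+O(1)$ in all. Call a bounce a *launch* if it is the replica's first, or its first since it was last in state $(K,+)$. An *ascent* consists of the replica's steps after a launch, until it reaches $(K,+)$ or the $B$ sweeps end.

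A replica completes exactly one round trip between consecutive launches. Hence there are $N_B+O(1)$ ascents, of which at most $K+1$ are unfinished. The bounces inside ascents are exactly those that are not launches, so they number $B/2-N_B+O(1)$.

Each finished ascent runs from $(0,+)$ to $(K,+)$, which gives two counts.

1. *Crossings.* On each edge, accepted upward attempts outnumber accepted downward attempts by one.
2. *Turns.* The sign flips equally often in each direction. Thus, over the whole ladder, rejected upward attempts outnumber rejected downward attempts by the number of bounces in the ascent.

For an unfinished ascent, each count is off by at most one.

Let $D_k$ be the expected number of upward attempts minus downward attempts on edge $k$, over all ascents. Whether a replica's next step is an attempt on edge $k$ within an ascent, and in which direction, is determined by its past. By ELE, each such attempt succeeds with conditional probability $A_k$. Summing the two counts over ascents and taking expectations therefore gives

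$$A_kD_k=\mathbb EN_B+O(1),\qquad\sum_k(1-A_k)D_k=\frac B2-\mathbb EN_B+O(1).$$

Substituting the first relation into the second yields

$$\Big(1+\sum_k\frac{1-A_k}{A_k}\Big)\,\mathbb EN_B=\frac B2+O(1).$$

Dividing by $B$ shows that the limit in (6) exists and has the stated value. □

## D PROOF OF THEOREM 2: STRUCTURED PERFORMANCE

*Proof of Theorem 2.* Since $h_k=1/K_d$, Theorem 1 and the hypotheses give, on every edge,

$$1-A_{k,m_d}\le\Delta_{k,m_d}\le\frac{\sqrt{C_0r_d}+C_1(1+\sqrt{r_d})}{K_d}\le\frac{\sqrt{C_0}+C_1}{C}\le1-a_\star-2\omega.$$

On $\mathsf V(\omega)$ it follows that $\widehat A_{k,m_d}-\omega\ge A_{k,m_d}-2\omega\ge a_\star$. So candidate $m_d$ satisfies (4). The selected index $m$ is therefore at most $m_d$ and also satisfies (4), whence $A_{k,m}\ge\widehat A_{k,m}-\omega\ge a_\star$.

Each term of the sum in (6) is now at most $(1-a_\star)/a_\star$, which proves the inequality in (7). The stated order follows from $K_d\le(C+1)(1+\sqrt{r_d})$. □
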